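# Identifiable Sparse Autoencoders at Constant Reconstruction Error, for Arbitrary Concept Co-occurrence

Claude

*Autonomous unpublished manuscript*

## Abstract

Two sparse autoencoders (SAEs) trained on the same activations need not learn the same concepts. Existing guarantees that they do restrict how concepts co-occur, and tolerate a reconstruction error that depends on the sparsity or the width. We remove both restrictions. Suppose that two SAEs of similar sparsity satisfy the approximate restricted isometry property (aRIP), and that one of them has diverse coefficients. We prove that a single permutation aligns their **firing patterns**, whatever the co-occurrence structure. Their dictionaries then agree up to one ambiguity: an atom may absorb the directions of concepts that fire whenever it does. When this ambiguity is absent, the same permutation aligns the dictionaries and the codes. The bounds are independent of the input dimension, both widths and the sparsity level. For every aRIP level $\delta<1$, the disagreement tends to zero with the normalized mean squared error $\varepsilon$. For $\delta<1/3$ it is $O(\varepsilon^{1/3})$, and it improves to $O(\varepsilon)$ for suitably thresholded codes. Both exponents are optimal.

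## 1 Introduction

An SAE writes a neural activation as a sparse combination of atoms from a learned dictionary. Practitioners interpret a concept by inspecting the inputs on which it fires, and they steer a model by adding its atom. Both uses presume that another training run would find the same concept, which often fails (Paulo & Belrose, 2025).

Nelson, Karaletsos & Locatello (2026) formulate this problem without a ground-truth dictionary: when must two SAEs that reconstruct the same data agree with each other? They introduce aRIP, which asks for near-isometry only on unions of supports that actually occur. They prove that aRIP implies near-identifiability when the coefficients are diverse and the supports are *rich*, meaning that they isolate every concept.

Two gaps separate this theorem from trained SAEs. First, it needs a uniform bound on the reconstruction error. With $K$ concepts and sparsity $k$, the bound it allows is at most $\binom Kk^{-k}$ times the radius of the data. Trained SAEs instead leave a constant fraction of the variance unexplained, and control it only on average. Second, richness excludes concept hierarchies, concepts that always fire, and groups of concepts that fire together.

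We show that aRIP gives identifiability without either requirement. Our contributions are the following.

- We prove that **firing patterns are identifiable for every support distribution**, at a small constant normalized mean squared error (Theorem 3.3a). The encoders are arbitrary, and the second SAE may have any width.
- We show that **absorption is the only remaining ambiguity** (Theorem 3.3b, Corollary 3.4). This yields dimension-free bounds for dictionaries and codes in terms of pairwise co-firing probabilities (Theorem 3.3c–d).
- We show that the **cube-root and linear rates are optimal**, and that the hypotheses cannot be dropped (Section 4).

## 2 Related Work

Uniqueness theorems for dictionary learning usually match the subspaces spanned by supports and then intersect them to isolate atoms (Hillar & Sommer, 2015). Garfinkle & Hillar (2019) make this argument stable under uniformly bounded noise. They assume nothing about the competing dictionary except its size, but they need supports whose intersections isolate each atom, and their constants depend on the dictionary and the data. Nelson et al. (2026) follow the same route under aRIP, a relaxation of the condition of Candès & Tao (2005). Gribonval et al. (2015) treat noise in a random-support model, but their guarantee is local.

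The other closest work is Peng, Kleinberg & Garg (2026). Under a lower restricted isometry condition, they show that a dictionary with small mean squared error recovers every sufficiently prevalent atom. Their constants do not depend on the widths, but may depend on the sparsity. They assume that each concept has a fixed probability of firing without any given other concept; our weights $\gamma_i$ are a per-concept version of that parameter. They also treat families consisting of one parent and two children, for which they recover activations although the directions are not unique. This non-uniqueness comes from the identity behind feature absorption (Chanin et al., 2024). Our theorem covers all co-occurrence structures, with constants independent of the sparsity. It uses a two-sided isometry bound and controls averages over concepts. Section 4 shows that both changes are necessary for a sparsity-independent theorem of this form. Empirically, Gerasimov et al. (2026) find that unstable concepts span reproducible subspaces.

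Like these theoretical works, we first match subspaces and then match atoms, but we replace both steps. The first step uses a linearity test in the spirit of Blum et al. (1993), analyzed through conditional expectation given a sum (cf. Dembo et al., 2001). For large $\delta$ it uses a multiscale argument akin to quantitative differentiation (Bates et al., 1999). The second step replaces intersections by a rank inequality, combined with transport duality and the standard device of a randomly shifted grid.

## 3 Identifiability at Constant Error

**Sparse autoencoding.** Let $x\in\mathbb R^N$ be a random observation. Two SAEs produce codes $z\in\mathbb R^K$ and $z'\in\mathbb R^{K'}$, and reconstructions
$$\hat x=Dz+\mu,\qquad \hat x'=D'z'+\mu'.$$
The atoms $d_i$ and $d'_j$ have unit norm. The encoders are arbitrary measurable maps and may be randomized.

Let $S$ and $T$ be the supports of $z$ and $z'$, and put
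$$k=\mathbb E|S|>0,\qquad k'=\mathbb E|T|,\qquad p_i=\mathbb P(i\in S).$$
A support is *observed* if it has positive probability. We discard concepts that never fire. When we speak of a permutation, we pad both SAEs to a common width with zero atoms that never fire.

### 3.1 Dictionary conditioning

**Definition 3.1 (aRIP).** An SAE satisfies *$m$-fold aRIP with constant $\kappa\ge1$* if
$$\kappa^{-1}\|v\|\le\|Dv\|\le\kappa\|v\|$$
whenever $v$ is supported on a union of $m$ observed supports.

The aRIP of Nelson et al. at level $\delta<1$ requires $(1-\delta)\|v\|^2\le\|Dv\|^2\le(1+\delta)\|v\|^2$ on unions of two observed supports. It implies 2-fold aRIP with $\kappa=(1-\delta)^{-1/2}$.

If $\delta<1/3$, it also implies 4-fold aRIP with $\kappa=(1-3\delta)^{-1/2}$. To see this, split a union of four supports into four disjoint pieces, one inside each support, and group the pieces in two pairs. The two diagonal blocks of $D^\top D-I$ then have norm at most $\delta$, and the off-diagonal block has norm at most $2\delta$.

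### 3.2 Diversity of the coefficients

Nelson et al. assume that the coefficients on each support have an absolutely continuous part. Mean squared error is insensitive to parts of small probability, so we need a quantitative condition on the whole distribution. We impose it on the first SAE only.

**Assumption 3.2 (Diversity at scale $\sigma$).** Given each observed support $S$, the law of $z_S$ is a mixture of uniform distributions on axis-parallel boxes. The side lengths $\ell_i$ of the random box satisfy $\mathbb E[1/\ell_i\mid S]\le1/\sigma$ for every $i\in S$.

A unimodal density is a mixture of uniform distributions on its level sets, and $\mathbb E[1/\ell]$ then equals its maximum. The assumption therefore holds if, given $S$ and any latent variable, the active coefficients are independent with unimodal densities bounded by $1/\sigma$. In particular, it holds for arbitrarily dependent coefficients plus independent Gaussian noise of standard deviation $\sigma$.

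It also covers the synthetic codes of Nelson et al., which keep the $k$ largest of $K$ Gaussians in magnitude. Conditioning on the signs and on the $(k+1)$-st largest magnitude $t$ gives $\sigma=1/(1+\mathbb E t)$.

We measure error by
$$\eta=\mathbb E\|\hat x-\hat x'\|^2,\qquad \varepsilon=\frac{\eta}{\sigma^2k}.$$
The quantity $\eta$ is at most four times the larger of the two mean squared reconstruction errors. When $\sigma$ is comparable to a typical active coefficient, $\sigma^2k$ is comparable to $\mathbb E\|z\|^2$, so $\varepsilon$ is a relative error.

### 3.3 Main result

Throughout, $a\lesssim b$ means $a\le C\kappa^Cb$ for a universal constant $C$. Nothing else is hidden in this notation.

For the statements about dictionaries and codes, fix any set $H$ of concepts of the first SAE, and define
$$\gamma_i=\min_{l\notin H\cup\{i\}}\mathbb P(l\notin S\mid i\in S),\qquad h=\mathbb E|S\cap H|,$$
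where an empty minimum is $1$. For $H=\emptyset$, $\gamma_i$ is the probability that concept $i$, when it fires, does so without its most frequent companion. A nonempty $H$ lets us set aside a few concepts that fire almost always.

**Theorem 3.3 (Identifiability).** *Suppose that both SAEs satisfy 2-fold aRIP with constant $\kappa$, and that the first satisfies Assumption 3.2. Let $\varphi$ be any of the following rates that applies.*

1. *With no further assumption, $\varphi(\varepsilon)=1/\log(2+1/\varepsilon)$, with $\varphi(0)=0$.*
2. *If both SAEs satisfy 4-fold aRIP with constant $\kappa$, then $\varphi(\varepsilon)=\varepsilon^{1/3}$.*
3. *If in addition all box sides are at least $\sigma$ and all nonzero entries of $z'$ have magnitude at least $\sigma$, then $\varphi(\varepsilon)=\varepsilon$.*

*Put $\xi=\varphi(\varepsilon)+(k'/k-1)_+$. There are a permutation $\pi$ and signs $s_i$, not depending on $H$, with the following properties.*

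**(a) Firing patterns.**
$$\mathbb E\,|\pi(S)\,\triangle\,T|\lesssim k\xi.$$

**(b) Dictionaries up to absorption.** *There are vectors $a_i=(a_{ji})_j$, each supported on an observed support of the second SAE, such that*
$$\sum_ip_i\|d_i-D'a_i\|^2+\sum_{i,j}a_{ji}^2\,\mathbb P(i\in S,\ j\notin T)\lesssim k\xi.$$
*The same bound holds with the two SAEs exchanged on the left side.*

**(c) Dictionaries.**
$$\sum_ip_i\gamma_i\,\|d_i-s_id'_{\pi(i)}\|^2\lesssim k\xi+h.$$

**(d) Codes.** *Suppose that $\mu=\mu'$, that $\gamma_i\ge\gamma>0$ for all $i$, and that $\mathbb E[z_Sz_S^\top\mid S]\preceq\Lambda I$. With $(\Pi z')_i=s_iz'_{\pi(i)}$,*
$$\mathbb E\|z-\Pi z'\|^2\lesssim\eta+\frac\Lambda\gamma\,(k\xi+h).$$

The proof is in Appendix A. Since $\sum_ip_i=k$, the number $\xi$ bounds the disagreement per active concept. Parts (a), (c) and (d) correspond to the three stability metrics of Nelson et al.: intersection over union, dictionary cosine similarity (here weighted by firing frequency), and $\ell_2$ code error.

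Part (a) assumes nothing about the distribution of $S$. It gives
$$\frac{\mathbb E|\pi(S)\cap T|}{\mathbb E|\pi(S)\cup T|}\ge1-C\kappa^C\xi.$$
It also limits feature splitting. However wide the second SAE is, at most $K$ of its concepts account for all but $C\kappa^Ck\xi$ of its active latents per input.

### 3.4 The exact ambiguity

Write $i\Rightarrow l$ if concept $l$ fires almost surely whenever concept $i$ does. Call an invertible $K\times K$ matrix $M$ an *absorption* if $M_{li}\ne0$ only when $i\Rightarrow l$, and $DM$ has unit columns. Examples include adding a parent's direction to a child's atom, and changing basis within a group of concepts that fire together.

**Corollary 3.4.** *Let $(D,z)$ satisfy 2-fold aRIP and Assumption 3.2. Consider the SAEs that satisfy 2-fold aRIP with some constant, have $k'\le k$, and have the same bias and reconstructions. Up to relabeling, these are exactly the pairs $(DM,M^{-1}z)$ with $M$ an absorption. All of them have the same firing patterns.*

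## 4 Sharpness

**Proposition 4.1 (The cube root is optimal).** *Let $k\ge2$ and $2k^{-3}\le\varepsilon_0\le1/4$. There are two exactly $k$-sparse SAEs with orthonormal dictionaries in $\mathbb R^{2k}$ such that $\sigma=2$, $\Lambda=1/3$, $\gamma_i=1/2$ (for $H=\emptyset$) and $\varepsilon\le\varepsilon_0$. For every signed permutation, the left sides of (a), (c) and (d) are at least $ck\varepsilon_0^{1/3}$, with $c>0$ universal.*

The second SAE drops its smallest coefficients, which costs little, and spends the freed latents on rotated atoms. In this example some atoms are wrong by $45^\circ$. A guarantee at constant error must therefore be an average over concepts.

**Proposition 4.2 (The hypotheses are needed).** *The linear rate in case 3 and the term $(k'/k-1)_+$ are optimal up to constants. Moreover, Theorem 3.3 fails under each of the following changes:*

1. *dropping Assumption 3.2;*
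2. *dropping the upper bound in aRIP;*
3. *requiring aRIP only with probability $1-\beta$ over independently drawn supports, for any fixed $\beta>0$.*

Both propositions are proved in Appendix A.4.

## 5 Discussion

Theorem 3.3 separates two uses of an SAE. Interpretation by activating examples depends on firing patterns, which are identifiable under any co-occurrence structure. Steering depends on decoder directions, which are guaranteed to be identifiable to the extent that a concept fires without its companions. The weights $\gamma_i$ that measure this can be estimated from a single trained model.

The theorem also constrains explanations of seed instability. Optimization cannot lead two equally sparse, well-conditioned SAEs with diverse codes to substantially different firing patterns unless their reconstructions differ by a fixed fraction of $\sigma^2k$. That fraction does not shrink as the models grow.

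**Limitations.** We have not optimized the constants, and they do not give a numerical certificate at the errors of current language-model SAEs. The bounds say little about an individual rare concept. We have not tested Assumption 3.2 on real activations. By Proposition 4.2, aRIP must hold on all observed unions, so sampling random pairs of inputs does not verify it. Finally, we do not know whether the logarithmic rate is optimal when only 2-fold aRIP holds.

## A Proofs

**Notation.** Let $P_S$ and $Q_T$ be the orthogonal projectors onto the column spans of $D_S$ and $D'_T$. Following Nelson et al., we call these spans *patches*. Put
$$r_i(T)=\|(I-Q_T)d_i\|,\qquad r'_j(S)=\|(I-P_S)d'_j\|,$$
$$\rho=\mathbb E\sum_{i\in S}r_i(T)^2,\qquad\Delta=\rho+\mathbb E\sum_{j\in T}r'_j(S)^2.$$
By aRIP, $\sum_{i\in S}r_i(T)^2$ is within a factor $\kappa^2$ of $\operatorname{tr}P_S(I-Q_T)$, and likewise for the other sum. Since
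$$\operatorname{tr}Q_T(I-P_S)=\operatorname{tr}P_S(I-Q_T)+|T|-|S|,$$
we have
$$\Delta\lesssim\rho+(k'-k)_+.\tag{1}$$
Section A.1 proves that $\rho\lesssim k\varphi(\varepsilon)$. Section A.2 bounds the disagreement between concepts in terms of $\Delta$.

We use three classical results.

- **Hardy's inequality** (Hardy et al., 1952). For real $c_1,\dots,c_n$, $\sum_m\big((c_1+\dots+c_m)/m\big)^2\le4\sum_mc_m^2$.
- **Cube slicing** (Ball, 1986). If $u$ is uniform on a cube of side $1$ and $a\neq0$, then $\langle a,u\rangle$ has density at most $\sqrt2/\|a\|$.
- **Kantorovich–Rubinstein duality**, with Birkhoff's theorem (Villani, 2003). For points $x_1,\dots,x_n,y_1,\dots,y_n$ of a pseudometric space, $\min_\pi\sum_i\operatorname{dist}(x_i,y_{\pi(i)})$ equals the supremum of $\sum_if(x_i)-\sum_jf(y_j)$ over 1-Lipschitz functions $f$.

### A.1 Matching patches

Draw the box of Assumption 3.2 from its conditional law given $z$, independently of everything else. Let $\mathbb E_0$ and $\mathbb P_0$ refer to conditioning on $S$ and the box. We identify $z$ with $z_S$ and $D$ with $D_S$, so that $z$ is uniform on the box. Write
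$$y=z',\qquad e=\hat x-\hat x',\qquad\eta_0=\mathbb E_0\|e\|^2.$$
We may assume $\eta_0<\infty$, and then $y$ is square integrable by aRIP.

We will construct several coupled points, each uniform on the box. To each we *attach* a code drawn from the law of $y$ given $z$, conditionally independently given the points. Each resulting triple $(z,y,e)$ has the original law under $\mathbb P_0$. Any two triples satisfy
$$D(z-\tilde z)=D'(y-\tilde y)+e-\tilde e.\tag{2}$$

For a scale $\lambda>0$, let $G=\{i\in S:\ell_i\ge\lambda\}$. Assumption 3.2 gives
$$\mathbb E|S\setminus G|\le\mathbb E\sum_{i\in S}\frac{\lambda}{\ell_i}\le\frac{k\lambda}{\sigma}.\tag{3}$$

The first lemma needs only 2-fold aRIP. If the two patches were far apart, moving along the first would activate new concepts of the second SAE at every scale. Hardy's inequality limits the total over scales.

**Lemma A.1.** *In case 1, $\rho\lesssim k/\log(2+1/\varepsilon)$.*

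*Proof.* Fix an integer $n\ge8$, and set $\lambda=\sigma/n$ and $\tau=\lambda/n$. For $i\in G$, let $\operatorname{fold}_i$ be a $2\ell_i$-periodic map with slopes $\pm1$ that folds $\mathbb R$ onto the $i$th side of the box. Take independent $\theta_i$ uniform on $[0,2\ell_i]$ and $g_i$ uniform on $[-1,1]$, and define
$$z_i^t=\operatorname{fold}_i(\theta_i+t\tau g_i),\qquad t=0,\dots,n.$$
Coordinates outside $G$ are drawn uniformly once and held fixed. Each $z^t$ is uniform on the box. Attach codes $y^t$ with supports $T^t$. Put $\rho_0=\mathbb E_0\sum_{i\in G}r_i(T)^2$.

**Claim.** For $t<u$ and $m=u-t$,
$$(m\tau)^2\rho_0\lesssim\mathbb E_0\sum_j\mathbf 1\{y^t_j=0\}(y_j^u)^2+\eta_0.$$

**Proof of claim.** Condition on the phases $\theta_i+t\tau g_i \bmod 2\ell_i$, on the fixed coordinates, and on $y^t$. The $g_i$ remain independent and uniform. For $i\in G$, the variable $z_i^u$ is the fold of a uniform variable on an interval of length $2m\tau\le2\ell_i$. The fold is at most two-to-one on the interior of this interval. So $z_i^u$ has density at most $1/(m\tau)$, and hence variance at least $(m\tau)^2/12$. By independence of the coordinates,
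$$\mathbb E_0\|(I-Q_{T^t})D(z^u-z^t)\|^2\ge(m\tau)^2\rho_0/12.$$
By (2), the norm on the left is at most $\kappa\|y^u_{T^u\setminus T^t}\|+\|e^u-e^t\|$. This proves the claim.

**Claim.** Every real sequence $f_0,\dots,f_n$ satisfies
$$\sum_{t<u}\frac{\mathbf 1\{f_t=0\}f_u^2}{(u-t)^3}\le8\sum_{u=1}^n(f_u-f_{u-1})^2.$$

**Proof of claim.** Let $m(u)$ be the distance from $u$ to the last zero before it, if there is one. The sum over $t$ is at most $f_u^2\sum_{m\ge m(u)}m^{-3}\le2f_u^2/m(u)^2$. Apply Hardy's inequality to each run of nonzero terms that follows a zero. Different runs use disjoint increments, which proves the claim.

Multiply the first claim by $m^{-3}$ and sum over $t<u$. We have $\sum_{m=1}^n(n+1-m)/m\ge\frac12n\log n$. Applying the second claim to each coordinate of $y^t$ therefore gives
$$\tau^2\rho_0\,n\log n\lesssim\sum_{u=1}^n\mathbb E_0\|y^u-y^{u-1}\|^2+n\eta_0.$$
The coordinates of $z^u-z^{u-1}$ are independent, centered and bounded by $\tau$. So (2) and aRIP give $\mathbb E_0\|y^u-y^{u-1}\|^2\lesssim\tau^2|S|+\eta_0$. It follows that
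$$\rho_0\lesssim\frac{|S|+\eta_0/\tau^2}{\log n}.$$
Average over $S$ and the box, and use (3) and $r_i\le1$ for the coordinates outside $G$. This gives
$$\rho\lesssim\frac{k(1+n^4\varepsilon)}{\log n}.$$
Take $n=\lfloor\varepsilon^{-1/4}\rfloor$ if this is at least $8$, and let $n\to\infty$ if $\varepsilon=0$. Otherwise the trivial bound $\rho\le k$ suffices. ∎

The second lemma shows that under 4-fold aRIP, an arbitrary encoder with small error is nearly affine on each box.

**Lemma A.2.** *Assume 4-fold aRIP. Write $y=Az+c+w$, where $Az+c$ is the affine least-squares regression of $y$ on $z$ under $\mathbb P_0$. Then $\mathbb E_0\|w\|^2\le2\kappa^2\eta_0$.*

*Proof.* Let $z^1,z^2$ be independent and uniform on the box, and put $\Sigma=z^1+z^2$.

**Claim.** If $f\in L^2$ is orthogonal to all affine functions, then
$$\mathbb E_0\big(\mathbb E_0[f(z^1)\mid\Sigma]\big)^2\le\tfrac14\,\mathbb E_0f(z^1)^2.$$

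**Proof of claim.** Rescale each side to $[-1,1]$, and first consider one coordinate. For $n\ge1$, let $L_n$ be the Legendre polynomial of degree $n$. Legendre's equation gives
$$I_n(t):=\int_{-1}^tL_n=-\frac{(1-t^2)L_n'(t)}{n(n+1)}.$$
Let $|t|<1$. At $\Sigma=t-1$, the density of $\Sigma$ is $(1+t)/4$ and $\mathbb E_0[L_n\mid\Sigma]=I_n(t)/(1+t)$. At $\Sigma=t+1$, the density is $(1-t)/4$ and $\mathbb E_0[L_n\mid\Sigma]=-I_n(t)/(1-t)$. Integrating by parts,
$$\mathbb E_0\big[\mathbb E_0[L_n\mid\Sigma]\,\mathbb E_0[L_m\mid\Sigma]\big]=\frac12\int_{-1}^1\frac{I_nI_m}{1-t^2}\,dt=\frac{\mathbb E_0[L_nL_m]}{n(n+1)}.$$
Thus conditioning on $\Sigma$ keeps the Legendre polynomials orthogonal. It fixes the constant, and multiplies the squared norm of $L_n$ by $1/(n(n+1))$.

On the box, products of Legendre polynomials form an orthogonal basis. Their images remain orthogonal, and the factors multiply. A product that is not affine has either a factor of degree at least two, or two factors of degree one. Its squared norm is therefore multiplied by at most $1/4$, which proves the claim.

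Let $(z^3,z^4)$ be a conditionally independent copy of $(z^1,z^2)$ given $\Sigma$, and attach codes to all four points. For a vector-valued function $q$ of $(z,y)$, put $\partial q=q^1+q^2-q^3-q^4$. Writing $\operatorname{Var}$ for the trace of the covariance, conditional independence gives
$$\mathbb E_0\|\partial q\|^2=4\operatorname{Var}(q)-8\operatorname{Var}\big(\mathbb E_0[q^1\mid\Sigma]\big).$$
In particular, $\mathbb E_0\|\partial e\|^2\le4\eta_0$. Applying the claim to the coordinates of $\mathbb E_0[w\mid z]$ gives $\mathbb E_0\|\partial w\|^2\ge2\mathbb E_0\|w\|^2$.

Since $\partial z=0$, we have $\partial w=\partial y$ and $D'\partial y=-\partial e$. The vector $\partial y$ is supported on four observed supports, so $\|\partial w\|\le\kappa\|\partial e\|$. The lemma follows. ∎

A nonconstant affine function of $z$ is rarely close to zero. So a concept that the second SAE needs on the box must be active on most of it. The third lemma quantifies this.

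**Lemma A.3.** *In case 2, $\rho\lesssim k\varepsilon^{1/3}$. In case 3, $\rho\lesssim k\varepsilon$.*

*Proof.* Take $A,c,w$ from Lemma A.2, and put $Y=Az+c$.

**Claim.** For all weights $0\le\omega_i\le\ell_i^2$ and every fixed set $J$ of concepts of the second SAE,
$$\sum_{i\in S}\omega_i\|A_{\cdot i}\|^2\lesssim\sum_{i\in S}\omega_i+\eta_0,\tag{4}$$
$$\sum_{i\in S}\omega_i\,r_i(J)^2\lesssim\sum_{j\notin J}\sum_{i\in S}\omega_iA_{ji}^2+\eta_0.\tag{5}$$

**Proof of claim.** Obtain $\tilde z$ from $z$ by resampling each coordinate $i$ independently with probability $\omega_i/\ell_i^2$, and attach codes. For every fixed matrix $M$,
$$\mathbb E_0\|M(z-\tilde z)\|^2=\tfrac16\sum_i\omega_i\|M_{\cdot i}\|^2.$$
The vector $y-\tilde y=A(z-\tilde z)+w-\tilde w$ is supported on two observed supports. So (2) and aRIP give
$$\|A(z-\tilde z)\|\le\kappa\|D(z-\tilde z)\|+\kappa\|e-\tilde e\|+\|w-\tilde w\|,$$
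$$\|(I-Q_J)D(z-\tilde z)\|\le\kappa\|(A(z-\tilde z))_{J^c}\|+\kappa\|w-\tilde w\|+\|e-\tilde e\|.$$
Square, take expectations, and apply Lemma A.2. This proves the claim.

Put $n_j^2=\sum_{i\in G}A_{ji}^2$, and apply (5) with $\omega_i=\lambda^2\mathbf 1\{i\in G\}$. The resulting inequality holds for every $J$, so we may substitute a random set and average:
$$\mathbb E_0\sum_{i\in G}r_i(J)^2\lesssim\sum_jn_j^2\,\mathbb P_0(j\notin J)+\eta_0/\lambda^2.\tag{6}$$

*Case 2.* If $j\notin T$, then $Y_j=-w_j$. By Markov's inequality,
$$n_j^2\,\mathbb P_0(j\notin T)\le n_j^2\,\mathbb P_0(|Y_j|\le\lambda n_j)+\mathbb E_0w_j^2/\lambda^2.$$
For $n_j>0$, cube slicing and the convexity of $t\mapsto t^{-1/2}$ give
$$n_j^2\,\mathbb P_0(|Y_j|\le\lambda n_j)\le2\sqrt2\,\lambda n_j^2\Big(\sum_{i\in G}\frac{A_{ji}^2}{n_j^2}\,\ell_i^2\Big)^{-1/2}\le2\sqrt2\sum_{i\in G}A_{ji}^2\frac\lambda{\ell_i}.$$
Sum over $j$, and apply (4) with $\omega_i=(\lambda^3/\ell_i)\mathbf 1\{i\in G\}\le\ell_i^2$. Together with Lemma A.2, this gives
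$$\sum_jn_j^2\,\mathbb P_0(j\notin T)\lesssim\sum_{i\in G}\frac\lambda{\ell_i}+\frac{\eta_0}{\lambda^2}.$$
Insert this in (6) with $J=T$, average over $S$ and the box, and use (3). We obtain
$$\rho\lesssim k\lambda/\sigma+\eta/\lambda^2.$$
Take $\lambda=\sigma\varepsilon^{1/3}$, or let $\lambda\to0$ if $\varepsilon=0$.

*Case 3.* Take $\lambda=\sigma$, so that $G=S$. The variance $v_j$ of $Y_j$ satisfies $v_j\ge\sigma^2n_j^2/12$.

**Claim.** $\min(v_j,\sigma^2)\,\mathbb P_0(j\notin T)\le80\,\mathbb E_0w_j^2$.

**Proof of claim.** Assume $v_j>0$. The density $f$ of $Y_j$ is log-concave and symmetric about some $m$, which we may take to be nonnegative. Cube slicing gives $f(m)\le(6v_j)^{-1/2}$.

Suppose that $f(m+u)<f(m)/2$ for some $u>0$. By log-concavity, $f(m+u')\le f(m)2^{-u'/u}$ for $u'\ge u$. The mass to the right of $m$ is then at most $2uf(m)$. Since this mass is $1/2$, we get $u>\sqrt{v_j}/2$. Hence $f\ge f(m)/2$ within distance $\sqrt{v_j}/2$ of $m$.

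Let $t=\min(\sqrt{v_j},\sigma)/4$. Then
$$\mathbb P_0(|Y_j|<t)\le4\,\mathbb P_0(t\le Y_j\le2t).$$
This follows from the preceding bound if $m\le2t$, and from monotonicity of $f$ on $(-\infty,m]$ otherwise.

If $t\le Y_j\le2t$, then $|w_j|\ge t$, because $y_j$ is either zero or at least $4t$ in magnitude. If $j\notin T$ and $|Y_j|\ge t$, then again $|w_j|\ge t$. So $\mathbb P_0(j\notin T)\le5\,\mathbb P_0(|w_j|\ge t)$, and Markov's inequality proves the claim.

Let $J_*=\{j:v_j>\sigma^2\}$. The claim and Lemma A.2 give
$$\sum_{j\notin J_*}n_j^2\,\mathbb P_0(j\notin T)+\mathbb E_0|J_*\setminus T|\lesssim\eta_0/\sigma^2.$$
The projector $Q_{T\cup J_*}-Q_T$ has rank at most $|J_*\setminus T|$, and $\|D_S\|_{\rm op}\le\kappa$. Therefore
$$\sum_{i\in S}r_i(T)^2\le\sum_{i\in S}r_i(T\cup J_*)^2+\kappa^2|J_*\setminus T|.$$
Applying (6) with $J=T\cup J_*$ and averaging gives $\rho\lesssim\eta/\sigma^2=k\varepsilon$. ∎

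### A.2 Matching concepts

This subsection uses only 2-fold aRIP, and $D$ again denotes the whole dictionary. For observed supports $S$ and $T$, define
$$\alpha_i(T)=(D'_T)^+d_i,\qquad\beta_j(S)=D_S^+d'_j,$$
where $^+$ is the pseudoinverse and the vectors are extended by zeros. Put
$$X=(D'_T)^+D_S,\qquad X'=D_S^+D'_T.$$
These matrices have columns $\alpha_i(T)$ for $i\in S$ and $\beta_j(S)$ for $j\in T$, respectively. Both have operator norm at most $\kappa^2$.

We first show that the expansion of an atom in the other dictionary hardly depends on the patch.

**Lemma A.4.** *There are vectors $a_i$, each supported on an observed support, such that for every observed $T$,*
$$\|d_i-D'a_i\|\le r_i(T),\qquad\|(a_i)_{T^c}\|\le\|a_i-\alpha_i(T)\|\le2\kappa\,r_i(T).\tag{7}$$
*Consequently,*
$$\sum_ip_i\|d_i-D'a_i\|^2+\sum_{i,j}a_{ji}^2\,\mathbb P(i\in S,\ j\notin T)\lesssim\Delta.\tag{8}$$
*There are vectors $b_j=(b_{lj})_l$ satisfying the same statements with the SAEs exchanged.*

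*Proof.* Let $T_i$ minimize $r_i(T)$ over observed supports, and set $a_i=\alpha_i(T_i)$. Then $\|d_i-D'a_i\|=r_i(T_i)\le r_i(T)$. Hence $\|D'(a_i-\alpha_i(T))\|\le2r_i(T)$, and aRIP on $T_i\cup T$ gives (7). To get (8), square (7), sum over $i\in S$, and take expectations. ∎

The next lemma replaces richness. We sort the concepts into ordered classes so that $X$ and $X'$ are both nearly block triangular. They are also nearly inverse to each other, so their diagonal blocks must be nearly square. Each class therefore contains about the same number of active concepts from each SAE.

**Lemma A.5.** *There is a permutation $\pi$ with $\mathbb E|\pi(S)\triangle T|\lesssim\Delta$.*

*Proof.* Consider the firing events $\Omega_i=\{i\in S\}$ and $\Omega'_j=\{j\in T\}$, together with the empty event. Give them the pseudometric $\operatorname{dist}(\Omega,\Omega')=\mathbb P(\Omega\triangle\Omega')$. Then
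$$\mathbb E|\pi(S)\triangle T|=\sum_i\operatorname{dist}(\Omega_i,\Omega'_{\pi(i)}).$$
By duality, it suffices to prove
$$\sum_if(\Omega_i)-\sum_jf(\Omega'_j)\lesssim\Delta\tag{9}$$
for every 1-Lipschitz $f$ with $f(\emptyset)=0$. Padded concepts contribute nothing to these sums.

Put $\psi(\Omega)=2\mathbb P(\Omega)+f(\Omega)$. The Lipschitz property gives
$$\mathbb P(\Omega)\le\psi(\Omega)\le3\mathbb P(\Omega),\qquad\psi(\Omega)-\psi(\Omega')\le3\mathbb P(\Omega\setminus\Omega').\tag{10}$$
Let $u_1,u_2$ be uniform on $[0,1)$, independent of each other and of $(S,T)$. For $t>0$, let $[t]_u$ be the largest number $2^{n+u}\le t$ with $n\in\mathbb Z$. Define the *class* of an event of positive probability by
$$\operatorname{cl}(\Omega)=\big([\mathbb P(\Omega)]_{u_1},\ [\psi(\Omega)]_{u_2}\big),$$
and order the classes lexicographically. Let $S_c$ and $T_c$ be the sets of concepts in $S$ and $T$ whose firing events have class $c$.

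**Claim.** The left side of (9) is at most $4\,\mathbb E\sum_c\big||S_c|-|T_c|\big|$.

**Proof of claim.** For uniform $u$, the ratio $[t]_u/t$ has the law of $2^{-U}$ with $U$ uniform on $[0,1)$. Let $C_0=\mathbb E2^{-U}\cdot\mathbb E2^U\ge1$, and define $g(c_1,c_2)=c_2/(C_0c_1)-2$. By independence of the two shifts,
$$\mathbb E\,g(\operatorname{cl}(\Omega))=f(\Omega)/\mathbb P(\Omega).$$
So the left side of (9) equals $\mathbb E\sum_cg(c)(|S_c|-|T_c|)$. By (10), $|g|\le4$ on every class that occurs. This proves the claim.

**Claim.** Over the shifts, $\operatorname{cl}(\Omega')<\operatorname{cl}(\Omega)$ has probability at most $8q$, where $q=\mathbb P(\Omega\setminus\Omega')/\mathbb P(\Omega)$.

**Proof of claim.** Suppose $t'\ge(1-s)t$ with $s\ge0$. Then $[t']_u<[t]_u$ has probability at most $2s$. Indeed, for $s\le1/2$ the probability is at most $-\log_2(1-s)\le2s$, and otherwise the bound is trivial. Now $\mathbb P(\Omega')\ge(1-q)\mathbb P(\Omega)$, and (10) gives $\psi(\Omega')\ge(1-3q)\psi(\Omega)$. A union bound over the two coordinates proves the claim.

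**Claim.** $\mathbb E\sum_c(|S_c|-|T_c|)_+\lesssim\Delta$.

**Proof of claim.** Fix $S$, $T$ and the shifts. Let $T_{<c}$ and $T_{>c}$ be the parts of $T$ in classes below and above $c$. Then
$$(X'X)_{S_cS_c}=X'_{S_cT_c}X_{T_cS_c}+X'_{S_cT_{<c}}X_{T_{<c}S_c}+X'_{S_cT_{>c}}X_{T_{>c}S_c}.$$
The first term has rank at most $|T_c|$. Every $n\times n$ matrix $M$ satisfies $\|I-M\|_F^2\ge n-\operatorname{rank}M$, since $I-M$ is the identity on $\ker M$. Using the operator norm bounds on $X$ and $X'$, we get
$$(|S_c|-|T_c|)_+\lesssim\|(I-X'X)_{S_cS_c}\|_F^2+\|X_{T_{<c}S_c}\|_F^2+\|X'_{S_cT_{>c}}\|_F^2.$$
Sum over $c$ and take expectations. Since $I-X'X=D_S^+(I-Q_T)D_S$, the first terms contribute at most $\kappa^2\Delta$.

For the second terms, let $q_{ij}=\mathbb P(\Omega_i\setminus\Omega'_j)/p_i\le1$. By the previous claim, they contribute at most
$$8\,\mathbb E\sum_{i\in S}\sum_{j\in T}X_{ji}^2q_{ij}\le16\,\mathbb E\sum_{i\in S}\|\alpha_i(T)-a_i\|^2+16\sum_{i,j}a_{ji}^2\,p_iq_{ij}.$$
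This is $\lesssim\Delta$ by (7) and (8).

The third terms involve the entries $X'_{ij}$ with $\operatorname{cl}(\Omega_i)<\operatorname{cl}(\Omega'_j)$. They are bounded in the same way, using $b_j$ and $\mathbb P(\Omega'_j\setminus\Omega_i)/\mathbb P(\Omega'_j)$. This proves the claim.

Exchanging the SAEs in the last claim bounds $\mathbb E\sum_c(|T_c|-|S_c|)_+$ as well. Now (9) follows from the first claim. ∎

The last lemma shows that a concept which often fires without its companions has a nearby atom in the other dictionary.

**Lemma A.6.** *Let $m_i=\min_j\operatorname{dist}(d'_j,\mathbb Rd_i)$, where $j$ ranges over concepts that fire and an empty minimum is $1$. Then $\sum_ip_i\gamma_im_i^2\lesssim\Delta+h$.*

*Proof.* Put $\nu_j(S)=r'_j(S)^2+\|\beta_j(S)_H\|^2$. Then $\nu_j(S)\lesssim1$. The rows of $X'$ have norm at most $\kappa^2$, so
$$\mathbb E\sum_{j\in T}\nu_j(S)\lesssim\Delta+h.\tag{11}$$
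By Lemma A.4, every observed $S$ satisfies
$$\|d'_j-Db_j\|^2+\|(b_j)_{S^c}\|^2+\|(b_j)_H\|^2\lesssim\nu_j(S).$$
The definition of $\gamma_i$ gives
$$\gamma_i\sum_{l\notin H\cup\{i\}}b_{lj}^2\le\mathbb E\big[\|(b_j)_{S^c}\|^2\mid i\in S\big].$$
Since $b_j$ is supported on an observed support and $\gamma_i\le1$, it follows that
$$\gamma_i\,m_i^2\le\gamma_i\|d'_j-b_{ij}d_i\|^2\lesssim\gamma_i\Big(\|d'_j-Db_j\|^2+\sum_{l\ne i}b_{lj}^2\Big)\lesssim\mathbb E[\nu_j(S)\mid i\in S]$$
for every $j$. Multiply by $p_ia_{ji}^2$ and sum over $i$ and $j$:
$$\begin{aligned}\sum_ip_i\gamma_im_i^2\|a_i\|^2&\lesssim\mathbb E\sum_{i\in S}\sum_ja_{ji}^2\,\nu_j(S)\\&\lesssim\mathbb E\sum_{i\in S}\|a_i-\alpha_i(T)\|^2+\mathbb E\sum_{j\in T}\nu_j(S)\sum_{i\in S}X_{ji}^2.\end{aligned}$$
The right side is $\lesssim\Delta+h$ by (7), (11) and $\|X\|_{\rm op}\le\kappa^2$.

Finally, $D'a_i$ is an orthogonal projection of $d_i$, so $1\le\|d_i-D'a_i\|^2+\kappa^2\|a_i\|^2$. Multiply by $p_i\gamma_im_i^2$ and sum over $i$. Since $\gamma_im_i^2\le1$, the lemma follows from (8). ∎

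### A.3 Identifiability

*Proof of Theorem 3.3.* By (1) and Lemmas A.1 and A.3, $\Delta\lesssim k\xi$. Part (b) is then Lemma A.4. It remains to find one permutation that works for (a), (c) and (d).

Call a pair $(i,j)$ of concepts that fire *close* if $\min_\pm\|d_i\pm d'_j\|\le1/(2\kappa)$. By aRIP, two distinct atoms of one SAE are at distance at least $\sqrt2/\kappa$, for either choice of sign. So each concept belongs to at most one close pair.

**Claim.** The permutation of Lemma A.5 can be chosen to match every close pair.

**Proof of claim.** Let $(i,j)$ be close, and let $T$ be an observed support with $j\notin T$. Apply aRIP on the union of $T$ and an observed support containing $j$. This gives $\|(I-Q_T)d'_j\|\ge1/\kappa$, and hence $r_i(T)\ge1/(2\kappa)$. Symmetrically, $i\notin S$ implies $r'_j(S)\ge1/(2\kappa)$. Therefore
$$\sum_{(i,j)\text{ close}}\operatorname{dist}(\Omega_i,\Omega'_j)\le4\kappa^2\Delta.$$
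If a close pair $(i,j)$ is not matched, exchange the partners of $i$ and $\pi^{-1}(j)$. By the triangle inequality, the cost rises by at most $2\operatorname{dist}(\Omega_i,\Omega'_j)$. No other matched close pair is disturbed. Doing this for every close pair adds at most $8\kappa^2\Delta$, which proves the claim.

This $\pi$ satisfies (a). Choose $s_i$ to minimize $\|d_i-s_id'_{\pi(i)}\|$.

For (c), note that unit vectors $d,d'$ satisfy $\min_\pm\|d\pm d'\|^2\le2\operatorname{dist}(d',\mathbb Rd)^2$. If $i$ belongs to a close pair, then $d'_{\pi(i)}$ is its nearest atom up to sign, so $\|d_i-s_id'_{\pi(i)}\|^2\le2m_i^2$. Otherwise $m_i^2\ge1/(8\kappa^2)$, so $\|d_i-s_id'_{\pi(i)}\|^2\le2\le16\kappa^2m_i^2$. Lemma A.6 now gives (c).

For (d), draw $\tilde T$ from the law of $T$ given $S$, conditionally independently of $(z,z')$. Let $S_0=\{i\in S:\pi(i)\in\tilde T\}$. Since $(S,\tilde T)$ has the law of $(S,T)$, part (a) gives $\mathbb E|S\setminus S_0|\lesssim k\xi$.

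Define $v$ by $v_{\pi(i)}=s_iz_i$ for $i\in S_0$, with all other entries zero. Then
$$Dz-D'v=\sum_{i\in S_0}z_i\,(d_i-s_id'_{\pi(i)})+\sum_{i\in S\setminus S_0}z_id_i.$$
Conditioning on $(S,\tilde T)$ and using the second-moment bound, we get
$$\mathbb E\|Dz-D'v\|^2\le\Lambda\Big(\sum_ip_i\|d_i-s_id'_{\pi(i)}\|^2+\mathbb E|S\setminus S_0|\Big)\lesssim\frac\Lambda\gamma(k\xi+h).$$
Similarly, $\mathbb E\|z-\Pi v\|^2\le\Lambda\,\mathbb E|S\setminus S_0|$. The vector $z'-v$ is supported on $T\cup\tilde T$, and $\mu=\mu'$, so
$$\|z'-v\|\le\kappa\big(\|Dz-D'v\|+\|\hat x-\hat x'\|\big).$$
The triangle inequality gives (d). ∎

*Proof of Corollary 3.4.* For any such SAE, $\xi=0$. By (a), we may relabel so that $T=S$ almost surely. By (b) with the SAEs exchanged, $D'=DM$, where $M_{li}\ne0$ only if $i\Rightarrow l$.

The relation $\Rightarrow$ is a preorder, and observed supports are closed under it. So $M$ is block triangular, with one diagonal block for each equivalence class, and $D'_S=D_SM_{SS}$ for every observed $S$. By aRIP, each $M_{SS}$ is invertible. Every class lies in some observed support, so every diagonal block is invertible, and hence so is $M$. Finally, $z-Mz'$ is supported on $S$ and is annihilated by $D$, so $z'=M^{-1}z$.

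Conversely, let $M$ be an absorption. It maps the coordinate subspace of any union of observed supports bijectively to itself. Given $S$, the vector $M^{-1}z$ therefore has a density on $\mathbb R^S$, and its support is $S$ almost surely. The SAE $(DM,M^{-1}z)$ has the same reconstructions, and it satisfies aRIP with constant $\kappa\max(\|M\|_{\rm op},\|M^{-1}\|_{\rm op})$. ∎

### A.4 Sharpness

All biases below are zero. In the *block model*, $\mathbb R^{2k}$ is split into $k$ blocks of two coordinates. Independently in each block, one coordinate is chosen uniformly and receives a coefficient uniform on $[-1,1]$. The first SAE has $D=I$ and $z=x$. It has $\kappa=1$, $\sigma=2$, $\Lambda=1/3$ and $p_i=\gamma_i=1/2$.

*Proof of Proposition 4.1.* Use the block model, and let $r=\lfloor k(\varepsilon_0/2)^{1/3}\rfloor$, so that $1\le r\le k/2$. The second SAE rotates the basis of each of the first $r$ blocks by $45^\circ$, and represents these blocks exactly with two latents each. Among the other $n=k-r$ blocks, it drops the $r$ coefficients of smallest magnitude. It is exactly $k$-sparse. The second moments of uniform order statistics give
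$$\eta=\sum_{m=1}^r\frac{m(m+1)}{(n+1)(n+2)}\le\frac{8r^3}{k^2},\qquad\varepsilon\le2(r/k)^3\le\varepsilon_0.$$

Each of the $2r$ rotated concepts always fires, while any partner fires with probability at most $1/2$. So the left side of (a) is at least $r$.

Each of the $2r$ original atoms in these blocks has squared distance at least $2-\sqrt2$ from every signed atom of $D'$. So the left side of (c) is at least $(2-\sqrt2)r/2$.

Each rotated coefficient has mean square $1/6$ given $S$, and its partner vanishes on an event determined by $S$ of probability at least $1/2$. So the left side of (d) is at least $r/6$. Since $r\ge\frac k2(\varepsilon_0/2)^{1/3}$, the proposition follows. ∎

*Proof of Proposition 4.2.* For the linear rate, use the block model with coefficients uniform on $[1,2]$, so that $\sigma=1$. Let the second SAE copy the first, except that it outputs zero with probability $q$, independently of the input. Case 3 applies, $\varepsilon=7q/3$, and the left side of (a) is at least $k-k'=qk$.

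For the sparsity term, use the construction of Proposition 4.1 without dropping any coefficients. Then $\varepsilon=0$ and $k'=k+r$, and the same lower bounds hold.

1. Let $k$ be even, let $x$ be uniform on $\{\pm1\}^k$, and take $D=I$. In each pair of coordinates, the second SAE needs only one of the atoms $(1,\pm1)/\sqrt2$. Both dictionaries are orthonormal and $\eta=0$, but the left side of (a) is at least $k-k'=k/2$. Awasthi & Vijayaraghavan (2018) give related examples with sign coefficients.

2. Take orthonormal vectors $u_0,\dots,u_{2k}$. Use the codes of the block model with atoms $d_i=(u_i+u_0)/\sqrt2$ for $1\le i\le2k$, so that $\|Dv\|\ge\|v\|/\sqrt2$ for all $v$. The second SAE uses the atoms $u_0,\dots,u_{2k}$, with $\eta=0$ and $k'=k+1$. Then $k\xi=1$, but the left side of (c) is at least $(2-\sqrt2)k/2$.

3. Let $D=I$, let $S$ be a uniform $k$-subset of $\{1,\dots,K\}$, and let the coefficients be independent and uniform on $[-1,1]$. The second SAE has $D'=[I,-I]$ and uses the positive and negative parts of $z$ as its code. Then $\eta=0$ and $k'=k$. Its atoms on the union of two independent supports are orthonormal with probability at least $1-k^2/K$, which exceeds $1-\beta$ for large $K$. However, each of its concepts fires half as often as each concept of the first SAE. So the left side of (a) is at least $k/2$. ∎
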